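# Lower bounds on the number of parallel rounds in the kernel-based multi-scale method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The monolithic kernel-based multi-scale algorithm of Lot and Rieger works on all $L$ levels at once, but takes $L$ Jacobi steps. We ask whether Krylov acceleration, or any other way of linearly combining single-level interpolants, can manage with far fewer rounds. We give a negative answer for strongly refined hierarchies and for targets that are resolved on the coarsest level.

Let $\mu$ be the refinement factor and $\nu$ the ratio of support radius to fill distance. For large $\nu$, the standard $L_2$ error bound requires a number of rounds proportional to $L$. This holds for quasi-uniform points in Lipschitz domains if $\mu\nu^3$ is small, and for periodic grids if $\mu\nu$ is small. If $\nu$ is large and fixed and $\mu$ is small enough, then $m$ rounds leave a maximum-norm error of order at least $c^m$, however many levels are used. On periodic grids we determine the best $c$ in the limit $\mu\to0$.

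## 1 Introduction

Suppose that a function $f:\Omega\to\mathbb R$ is to be recovered from its values on increasingly dense point sets $X_1,X_2,\dots$ with fill distances $h_{\ell+1}\le\mu h_\ell$. Let $\mathcal I_\ell$ denote interpolation on $X_\ell$ by a compactly supported kernel of Sobolev order $\tau$ and support radius $\nu h_\ell$. Each $\mathcal I_\ell$ is cheap to apply, but $\mathcal I_\ell f$ does not converge to $f$ in general.

The multi-scale method of Floater and Iske [5] restores convergence by residual correction:
$$f_0=0,\qquad f_\ell=f_{\ell-1}+\mathcal I_\ell(f-f_{\ell-1}).$$
Its analysis on bounded Lipschitz domains is due to Wendland [13]. In the form of [2, Theorem 2.1], for small $h_1$,
$$\|f-f_L\|_{L_2(\Omega)}\le C\big(C'(\mu^\tau+\nu^{-\tau})\big)^L\|f\|_{H^\tau(\Omega)}.\tag{1}$$
Kempf [9] recently sharpened the contraction factor.

The method visits the levels one after another. To parallelize across them, Lot and Rieger [11] collect all levels in one block triangular system and apply the Jacobi iteration. Each step performs its level solves simultaneously, and the iteration is exact after $L$ steps. The chain of dependent solves therefore still has length $L$.

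It is natural to ask whether a better iteration shortens this chain. We allow any number of simultaneous level solves per round and arbitrary linear combinations between rounds. We ask only for accuracy, and do not require $f_L$ itself. For targets resolved on the coarsest level, in the sense of (9) and (15) below, we prove the following.

* **The $L_2$ norm** (Theorem 7, Corollary 8). For quasi-uniform points in a Lipschitz domain in $\mathbb R^d$, with $\mu\nu^3$ small, the rate (1) requires asymptotically at least
$$\Big(\frac{2\tau-d}{4\tau-d}-\frac{C}{\log\nu}\Big)L$$
rounds. On periodic grids it suffices that $\mu\nu$ be small, which permits the customary scaling $\nu\sim1/\mu$, and the leading fraction is $1/2$.
* **The maximum norm** (Theorem 11). Let $\mu$ be small depending on $\nu$, with $\nu$ large in the periodic case. Then $m$ rounds leave an error of order at least $(c\nu^{-2\tau})^m$, independently of $L$.
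* **The optimal rate** (Theorem 12, Corollary 13). On periodic grids with large $\nu$, the best error reduction per round tends, as $\mu\to0$, to $(1-\sqrt{t_*})/(1+\sqrt{t_*})$, where $t_*=\min\mathcal I_\ell1$. In this regime, unlimited parallelism saves at most a fraction $O(1/\log\nu)$ of the rounds.

We know of no earlier lower bound on the number of rounds. Our starting point is the expansion of $f_L$ into ordered products of interpolation operators; see [11, Theorem 4], [6, Theorem 3.3] and the references there. For a single, unscaled kernel, inverse and saturation theorems are given in [12, 8, 14]. The saturation of stationary interpolation on grids is classical [3]. Section 5 borrows two ideas. The reduction to a univariate Chebyshev problem is familiar from approximate inclusion–exclusion [10], and our random walk replaces the Riesz products used for lacunary series [15].

Section 2 fixes the setting and the class of schemes. Section 3 relates this class to the monolithic system. Sections 4 and 5 treat the $L_2$ norm and the maximum norm.

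## 2 Notation and basic setting

We write $\widehat\Phi(\omega)=\int\Phi(x)e^{-i\omega\cdot x}dx$ and $\Phi_\delta=\delta^{-d}\Phi(\cdot/\delta)$.

**Assumption 1.** The function $\Phi:\mathbb R^d\to\mathbb R$ is continuous, radial and supported in the closed unit ball. For some $\tau>d/2$ and $c_\Phi,C_\Phi>0$,
$$c_\Phi(1+|\omega|^2)^{-\tau}\le\widehat\Phi(\omega)\le C_\Phi(1+|\omega|^2)^{-\tau}.$$
We normalize $\widehat\Phi(0)=1$, which does not change any interpolant.

Let $h_\ell$ and $q_\ell$ be the fill distance and the separation radius of $X_\ell$.

**Assumption 2.** We have $h_{\ell+1}\le\mu h_\ell$ and $\delta_\ell:=\nu h_\ell\le1/2$, where $\mu\le1/2$ and $\nu\ge1$. One of the following holds.

* **(D)** $\Omega\subset\mathbb R^d$ is a bounded Lipschitz domain, and the finite sets $X_\ell\subset\Omega$ satisfy $q_\ell\le h_\ell\le c_qq_\ell$.
* **(P)** $\Omega=\mathbb R^d/\mathbb Z^d$ and $X_\ell=n_\ell^{-1}\mathbb Z^d/\mathbb Z^d$ for integers $n_\ell$, so that $h_\ell=\sqrt d/(2n_\ell)$. Kernels and distances are periodic.

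Let $W_\ell=\operatorname{span}\{\Phi_{\delta_\ell}(\cdot-x):x\in X_\ell\}$. We denote the interpolation operator onto $W_\ell$ by $\mathcal I_\ell$, the kernel matrix by $A_\ell$, and the Lagrange functions by $\chi_x^{(\ell)}$.

For $S=\{\ell_1<\dots<\ell_k\}$, put $\mathcal I_S=\mathcal I_{\ell_k}\cdots\mathcal I_{\ell_1}$, with $\mathcal I_\emptyset=\mathrm{id}$. For a multilinear polynomial $p(z)=\sum_Sc_S\prod_{\ell\in S}z_\ell$, put
$$p(\mathcal I)=\sum_Sc_S\mathcal I_S.$$
For example, $f-f_L=p(\mathcal I)f$ with $p=\prod_{\ell\le L}(1-z_\ell)$. Let $\mathcal P_{m,L}$ be the set of multilinear polynomials in $z_1,\dots,z_L$ of degree at most $m$ with $p(0)=1$.

**Definition 3.** A *scheme with $m$ rounds on $L$ levels* computes, in each round, finitely many interpolants $\mathcal I_\ell g$ with $\ell\le L$. Each $g$ is a linear combination of $f$ and of results of earlier rounds. The output is a linear combination of all results. All scalars may depend on $f$ in any way. If the sets $X_\ell$ are not nested, a solve on level $\ell$ may only use $f$ and results from levels $k\le\ell$.

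The last condition describes the data flow in a lower triangular system. For nested sets there is no restriction on the data flow.

**Lemma 4.** *The possible errors of schemes with $m$ rounds on $L$ levels are exactly the functions $p(\mathcal I)f$ with $p\in\mathcal P_{m,L}$.*

*Proof.* If $X_\ell\subset X_k$, then $\mathcal I_\ell\mathcal I_k=\mathcal I_\ell$. Every composition permitted by Definition 3 therefore satisfies
$$\mathcal I_\ell\mathcal I_S=\mathcal I_{\{k\in S:\,k<\ell\}\cup\{\ell\}}.$$
By induction, a result on level $\ell$ in round $j$ is a combination of functions $\mathcal I_Sf$ with $\max S=\ell$ and $|S|\le j$. Conversely, all $\mathcal I_Sf$ with $|S|=j$ can be computed in round $j$. ∎

The smallest attainable error is thus
$$E_{m,L}(f)_r=\min_{p\in\mathcal P_{m,L}}\|p(\mathcal I)f\|_{L_r(\Omega)},\qquad r\in\{2,\infty\}.$$

## 3 Matrix formulation

Lot and Rieger solve $T_L'\boldsymbol\beta=\mathbf f$, where $\mathbf f=(f|_{X_\ell})_{\ell\le L}$. The matrix $T'_L$ is block lower triangular with identity diagonal blocks. For $k<\ell$, its block $(\ell,k)$ has entries $\chi_y^{(k)}(x)$, with $x\in X_\ell$ and $y\in X_k$. A vector $\boldsymbol\beta$ represents the approximant $\sum_{\ell,x}\beta_x^{(\ell)}\chi_x^{(\ell)}$.

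Multiplication by $T_L'$ takes one round, and so does forming the approximant. Hence every vector in
$$\mathcal K_m=\operatorname{span}\{\mathbf f,T'_L\mathbf f,\dots,(T_L')^{m-1}\mathbf f\}$$
represents the output of a scheme with $m$ rounds. This covers Jacobi, Chebyshev iteration and GMRES, started at zero. Definition 3 also allows level-dependent relaxation parameters.

Two elementary facts hold without any condition on $\mu$ or $\nu$.

**Lemma 5.** *Let the point sets be nested, let $x\in X_1$, and let $1\le m<L$. After $m$ Jacobi steps from zero, the approximation error at $x$ is $(-1)^m\binom{L-1}{m}f(x)$. Moreover,*
$$\|\mathbf f-T_L'\boldsymbol\beta\|_\infty\ge2^{-m-1}|f(x)|\qquad\text{for all }\boldsymbol\beta\in\mathcal K_m.$$

*Proof.* The Jacobi iterate is $\sum_{j<m}(\mathrm{id}-T_L')^j\mathbf f$, so its approximation error is $\sum_{|S|\le m}(-1)^{|S|}\mathcal I_Sf$. Since $\mathcal I_Sf(x)=f(x)$, the first claim follows.

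On the entries belonging to $x$, the matrix $T_L'$ forms partial sums over the levels. The residual entries are therefore $r(\ell)f(x)$, where $r$ is a polynomial of degree at most $m$ with $r(0)=1$. Now use $\sum_{\ell=0}^{m+1}(-1)^\ell\binom{m+1}{\ell}r(\ell)=0$. ∎

Thus the Jacobi iteration cannot simply be stopped early. However, a large algebraic residual need not imply a large approximation error, and general schemes are not confined to $\mathcal K_m$. We have to estimate $E_{m,L}$ directly.

## 4 Lower bounds in $L_2$

In this section, constants depend only on $\Omega$, $\Phi$ and $c_q$. In particular, they do not depend on $\nu$ or $\mu$.

In case (D), put
$$\|v\|=\|v\|_{L_2(\Omega)},\qquad[v]_\ell=h_\ell^\tau\|v\|_{H^\tau(\Omega)},\qquad s=\tau,\qquad\kappa=d/2.$$
In case (P), we use the Fourier coefficients $\widehat v(\omega)$, $\omega\in2\pi\mathbb Z^d$, and put
$$\|v\|=\sup_\omega|\widehat v(\omega)|,\qquad[v]_\ell=\sup_\omega|h_\ell\omega|^{2\tau}|\widehat v(\omega)|,\qquad s=2\tau,\qquad\kappa=0.$$
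In both cases, $\|v\|\le\|v\|_{L_2(\Omega)}$ and $[v]_{\ell+1}\le\mu^s[v]_\ell$. These quantities are finite on every $W_k$.

### 4.1 A single level

We drop the level index. The first inequality below says that one level cannot cancel a slowly varying function to a relative accuracy better than order $\nu^{-2\tau}$.

**Lemma 6.** *Under Assumptions 1 and 2, there is $C_0\ge1$ with the following property. Let $[F]<\infty$ and $w\in W$, and put $u=F-w$ and $Q=\|u\|+[F]$. Then*
$$\|F\|\le C_0\nu^{2\tau}Q,\qquad[u]\le C_0\nu^{2\tau-s}Q.\tag{2}$$
*If $[a]<\infty$ and $a=u$ on $X$, then*
$$\|a\|\le C_0(\nu^\kappa Q+[a]).\tag{3}$$

*Proof in case (P).* We have $\widehat w(\omega)=\widehat\Phi(\delta\omega)\lambda(\omega)$, where $\lambda$ is constant on residue classes modulo $2\pi n\mathbb Z^d$. Each class has a representative $\omega_0$ with $|\omega_0|_\infty\le\pi n$, and
$$h|\omega_0+2\pi nk|\ge|k|_\infty\qquad(k\in\mathbb Z^d).\tag{4}$$
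In particular, each class contains a frequency with $1\le h|\omega|\le C$. At this frequency, $|\widehat w(\omega)|\le Q$ and $\widehat\Phi(\delta\omega)\ge c\nu^{-2\tau}$. Hence $\max|\lambda|\le C\nu^{2\tau}Q$. Assumption 1 now gives $\|w\|\le C\nu^{2\tau}Q$ and $[w]\le CQ$, which proves (2).

The function $a-u$ vanishes on the grid, so its Fourier coefficients sum to zero over each class. By (4) and $2\tau>d$, we obtain $\|a-u\|\le C[a-u]$. This proves (3).

*Proof in case (D).* Put $\|\alpha\|_X^2=h^d\sum_{x\in X}|\alpha_x|^2$. Let $v\mapsto\tilde v$ be Stein's extension to $\mathbb R^d$, which is bounded in both $L_2$ and $H^\tau$. We use the inequalities
$$\|v\|\le C(\|v\|_X+[v]),\qquad\|v\|_X\le C\big(t^{d/2}\|v\|+t^{d/2-\tau}[v]\big)\quad(t\ge1).\tag{5}$$
The first is the sampling inequality of [1] for small $h$, and is trivial otherwise. The second follows by summing the scaled Sobolev embedding for $\tilde v$ over the disjoint balls $B(x,q/t)$, $x\in X$.

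Fix $\zeta=\Delta^k\zeta_0$, where $2k\ge\tau$, $\zeta_0\in C_c^\infty(B(0,1))$ and $\zeta(0)=1$. The function
$$v_\alpha=\sum_{x\in X}\alpha_x\zeta\big((\cdot-x)/q\big)$$
interpolates $\alpha$ on $X$ and satisfies
$$\big\||h\omega|^r\widehat{v_\alpha}\big\|_{L_2}\le C_r\|\alpha\|_X\qquad(r\ge-2k).\tag{6}$$
For even integers $r$, this follows from the disjointness of the supports. For other $r$, it follows by comparison with the neighbouring even integers.

*Step 1: a preliminary bound.* The native norm of $\Phi_\delta$ is given by
$$\|v\|_\Phi^2=(2\pi)^{-d}\int\frac{|\widehat v(\omega)|^2}{\widehat\Phi(\delta\omega)}\,d\omega.$$
It is uniformly equivalent to $\|v\|_{L_2(\mathbb R^d)}+\delta^\tau\|v\|_{H^\tau(\mathbb R^d)}$. Since $w$ is the minimal-norm interpolant of $\tilde F-v_{u|_X}$,
$$\|w\|_\Phi\le C\big(\|F\|+\nu^\tau[F]+\nu^\tau\|u\|_X\big).$$
Also $[u]\le[F]+C\nu^{-\tau}\|w\|_\Phi$. We apply the second inequality in (5) to $u$, with a large constant $t$, and absorb the resulting multiple of $[u]$. This gives
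$$[u]\le C(Q+\nu^{-\tau}\|F\|),\qquad\|w\|_{L_2(\mathbb R^d)}\le C(\|F\|+\nu^\tau Q).\tag{7}$$

*Step 2: the interior coefficients.* Write $w=h^d\sum_x\alpha_x\Phi_\delta(\cdot-x)$. Let $\rho=\Lambda\nu\delta$, where $\Lambda\ge2$ will be chosen below; the constants $C$ do not depend on $\Lambda$. Let $\alpha'$ agree with $\alpha$ at nodes farther than $\rho$ from $\partial\Omega$ and vanish at the other nodes. Define $z$ by $\widehat z=\widehat{v_{\alpha'}}/\widehat\Phi(\delta\,\cdot)$. Then $\Phi_\delta*z=v_{\alpha'}$, so
$$\|\alpha'\|_X^2=\int_{\mathbb R^d}wz=\int_{\mathbb R^d}(\tilde F-\tilde u)z+\int_{\mathbb R^d\setminus\Omega}(w-\tilde F+\tilde u)z.$$
We have $1/\widehat\Phi(\delta\omega)\le C\nu^{2\tau}(1+|h\omega|^{2\tau})$. By (6), the $L_2$ norms of $\widehat z$ and $|h\omega|^{-\tau}\widehat z$ are at most $C\nu^{2\tau}\|\alpha'\|_X$. The first integral on the right is therefore at most $C\nu^{2\tau}Q\|\alpha'\|_X$.

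For the second integral, fix an integer $j>\tau+d/2$ and define $\Psi$ by $\widehat\Psi=(1+|\omega|^2)^{-j}/\widehat\Phi$. Since $\Phi$ has compact support, $\widehat\Phi$ equals its own convolution with a Schwartz function. Assumption 1 then shows that each derivative of $\widehat\Phi$ is bounded by a constant times $\widehat\Phi$. Thus all derivatives of $\widehat\Psi$ are integrable, and $\Psi$ decays faster than any power.

Now $z=\Psi_\delta*(1-\delta^2\Delta)^jv_{\alpha'}$, and the support of $v_{\alpha'}$ is at distance at least $\rho/2$ from $\mathbb R^d\setminus\Omega$. Young's convolution inequality gives
$$\|z\|_{L_2(\mathbb R^d\setminus\Omega)}\le C\nu^{2j}\|\alpha'\|_X\int_{|y|\ge\Lambda\nu/2}|\Psi(y)|\,dy\le C\Lambda^{-1}\|\alpha'\|_X.$$
Together with (7), this yields
$$\|\alpha'\|_X\le C\nu^{2\tau}Q+C\Lambda^{-1}\|F\|.\tag{8}$$

*Step 3: the boundary layer.* Let $\Omega'$ consist of the points of $\Omega$ farther than $2\rho$ from $\partial\Omega$. Only the coefficients $\alpha'$ contribute to $w$ on $\Omega'$. Since $h^d\sum_x|\Phi_\delta(\cdot-x)|\le C$, the Cauchy–Schwarz inequality gives
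$$\|F\|_{L_2(\Omega')}\le\|u\|+C\|\alpha'\|_X.$$
The fractional Hardy inequality [7, Section 1.4.4] states that
$$\|\operatorname{dist}(\cdot,\partial\Omega)^{-1/4}F\|\le C\|F\|_{H^{1/4}(\Omega)}.$$
Interpolating between $L_2$ and $H^\tau$, and using $\rho=\Lambda\nu^2h$, we find
$$\|F\|_{L_2(\Omega\setminus\Omega')}\le C\rho^{1/4}\|F\|_{H^{1/4}(\Omega)}\le\tfrac14\|F\|+C\Lambda^\tau\nu^{2\tau}[F].$$
Add the two bounds for $F$, insert (8), and fix $\Lambda$ large enough to absorb the multiples of $\|F\|$. This proves the first inequality in (2). The second then follows from (7).

Finally, (5) with $t=\nu$ gives $\|a\|_X=\|u\|_X\le C\nu^{d/2}Q$. The first inequality in (5) now proves (3). ∎

### 4.2 All levels

**Theorem 7.** *Let Assumptions 1 and 2 hold. There are $\varepsilon>0$ and $K\ge1$, depending only on $\Omega,\Phi,c_q$, with the following property. Suppose that $\mu\nu^3\le\varepsilon$ in case (D), or $\mu\nu\le\varepsilon$ in case (P), and that*
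$$[f]_1\le\varepsilon\nu^{-2\tau}\|f\|.\tag{9}$$
*Then, for $0\le m\le L$,*
$$E_{m,L}(f)_2\ge K^{-L}\,\nu^{-\kappa(L-m)-2\tau m}\,\|f\|.$$

Every fixed smooth $f\ne0$ satisfies (9) once $h_1$ is small enough.

*Proof.* Put $\varepsilon_0=1/(2C_0)$ and choose $\varepsilon\le\varepsilon_0$ with $2C_0\varepsilon^s\le\varepsilon_0$. In both cases, the condition on $\mu$ reads $\mu^s\nu^{4\tau-s}\le\varepsilon^s$.

Let $U_\ell=\mathbb Rf+W_1+\dots+W_\ell$. We first prove the Bernstein inequality
$$[F]_\ell\le\varepsilon_0\nu^{-2\tau}\|F\|\qquad(F\in U_{\ell-1}).\tag{10}$$
For $\ell=1$, it follows from (9). Assume it for $\ell$, and let $u=F-w$ with $F\in U_{\ell-1}$ and $w\in W_\ell$. By (10) and (2), we have $[F]_\ell\le Q/2$, so that
$$Q\le2\|u\|.\tag{11}$$
Hence $[u]_{\ell+1}\le2C_0\mu^s\nu^{2\tau-s}\|u\|\le\varepsilon_0\nu^{-2\tau}\|u\|$. This completes the induction.

Next, let $a,b\in U_{\ell-1}$ and $u=a+(\mathrm{id}-\mathcal I_\ell)b$. Then $u=a$ on $X_\ell$. Apply Lemma 6 with $F=a+b$ and $w=\mathcal I_\ell b$. Using (10) and (11), we get
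$$\|a+b\|\le2C_0\nu^{2\tau}\|u\|,\qquad\|a\|\le4C_0\nu^\kappa\|u\|.$$
With $K=10C_0$, it follows that
$$\nu^{-\kappa}\|a\|+\nu^{-2\tau}\|b\|\le K\|a+(\mathrm{id}-\mathcal I_\ell)b\|.\tag{12}$$

Expand $p\in\mathcal P_{m,L}$ as $p=\sum_{|S|\le m}a_S\prod_{\ell\in S}(1-z_\ell)$. Applying (12) successively for $\ell=L,\dots,1$ gives
$$K^L\|p(\mathcal I)f\|\ge\|f\|\sum_{|S|\le m}|a_S|\,\nu^{-\kappa(L-|S|)-2\tau|S|}.$$
The claim follows from $\sum_Sa_S=p(0)=1$ and $\kappa<2\tau$. ∎

For $\mu\nu\le1$, the right-hand side of (1) has the form $O((C_1\nu^{-\tau})^L)$, with $C_1$ independent of $\mu$ and $\nu$. Taking logarithms in Theorem 7 shows how many rounds this accuracy requires.

**Corollary 8.** *Under the hypotheses of Theorem 7, let $f\ne0$ and $\nu>1$. Suppose that schemes with $m_L\le L$ rounds on $L$ levels have $L_2$ error $O((C_1\nu^{-\tau})^L)$ as $L\to\infty$. Then*
$$\liminf_{L\to\infty}\frac{m_L}{L}\ge\frac{\tau-\kappa}{2\tau-\kappa}-\frac{\log(KC_1)}{(2\tau-\kappa)\log\nu}.$$

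The right-hand side is positive for large $\nu$, because $\tau>d/2$. For the $C^2$ Wendland function on a planar domain, $\tau=5/2$ and the leading term is $3/8$.

## 5 Bounds in the maximum norm

Theorem 7 loses a factor $K$ on every level. It leaves open whether a fixed number of rounds on very many levels could be arbitrarily accurate. In the maximum norm, we can remove the dependence on $L$ altogether.

Fix $0<\gamma<\min\{1,2\tau-d\}$, so that $\Phi$ is $\gamma$-Hölder continuous. We write $|f|_{C^\gamma}$ for the Hölder seminorm. Unless stated otherwise, constants may now depend on $\nu$ and $\gamma$. They never depend on $\mu,\ell,L,m$ or $f$.

We use the decay estimate
$$h_\ell^{-d}|(A_\ell^{-1})_{x,y}|\le Ce^{-2\vartheta|x-y|/h_\ell},\tag{13}$$
where $\vartheta>0$ is independent of $\ell$. For (D), see [4, Theorem 2.3] or [11, Lemma 8]. For (P), it holds because $h_\ell^dA_\ell$ is circulant and its symbol is a fixed positive trigonometric polynomial.

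### 5.1 The interpolant of the constant function

Put $\xi_\ell=\mathcal I_\ell1$. We first show that these functions oscillate across a common interval.

**Lemma 9.** *Under Assumptions 1 and 2, there are $R\ge1$ and $t_*<1$, depending only on $\Phi,c_q,\nu$, such that $\xi_\ell$ takes every value in $[t_*,1]$ on every closed ball of radius $Rh_\ell$ contained in $\Omega$. Moreover,*
$$c\nu^{-2\tau}\le1-t_*\le C\nu^{-2\tau}$$
*with $c,C$ independent of $\nu$. In case (D), we can take $t_*\ge1/2$. In case (P), we can take $[t_*,1]$ to be the entire range of $\xi_\ell$.*

*Proof.* In case (P), Poisson summation gives
$$\xi_\ell(x)=\frac{\sum_kb_k\cos(2\pi n_\ell k\cdot x)}{\sum_kb_k},\qquad b_k=\widehat\Phi(\pi\sqrt d\,\nu k)>0.$$
Here $b_0=1$, and $\Sigma=\sum_{k\ne0}b_k$ is comparable to $\nu^{-2\tau}$. The function $1-\xi_\ell$ has mean $\Sigma/(1+\Sigma)$ and lies between zero and twice its mean. Each ball of radius $h_\ell$ contains a period cell, so we may take $R=1$.

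In case (D), rescale to $h_\ell=1$ and drop the index. Write $\xi=\sum_x\alpha_x\Phi_\nu(\cdot-x)$. The coefficients are bounded by (13). Let $B\subset\Omega$ be a ball of large radius $R$. Let $\sigma$ be Lebesgue measure on $B$ minus point masses $\alpha_x$ at the nodes in $B$, and put $g=\Phi_\nu*\sigma$.

The function $g$ is bounded independently of $R$. On the concentric ball of radius $R-\nu$, it equals $1-\xi$ and so vanishes at the nodes. The reproducing property gives
$$\|g\|_\Phi^2=\int g\,d\sigma=\int_B(1-\xi)\,dy+O(R^{d-1}).\tag{14}$$

Fix a nonzero function $\psi\ge0$ in $C_c^\infty(B(0,1))$ with $\psi(0)=0$. Let $v$ be the sum of $\psi((\cdot-x)/q)$ over the nodes in the concentric ball of radius $R-1$. The number of terms is comparable to $R^d$. The function $v$ vanishes on $X$ and outside $B$. With constants independent of $\nu$,
$$cR^d\le\int v\,d\sigma\le\|v\|_\Phi\|g\|_\Phi\le C\nu^\tau R^{d/2}\|g\|_\Phi.$$
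By (14), the mean of $1-\xi$ over $B$ is at least $c_1\nu^{-2\tau}$ once $R$ is large. Here $c_1\in(0,1/2]$ is independent of $\nu$. Since $\xi=1$ at a node in $B$, the intermediate value theorem proves the claim with $t_*=1-c_1\nu^{-2\tau}$. ∎

We keep these values of $R$ and $t_*$. From now on, we assume $t_*>0$. This is automatic in case (D), and holds in case (P) for large $\nu$.

Next we show that $\mathcal I_\ell$ acts on slowly varying functions almost like multiplication by $\xi_\ell$. Put $h_0=h_1/\mu$. For a $\gamma$-Hölder function $v$ and $\ell\ge0$, define
$$D_\ell v(x)=\sup_{\substack{y,y'\in\Omega\\y\ne y'}}\frac{|v(y)-v(y')|}{(|y-y'|/h_\ell)^\gamma}\,\exp\Big(-\vartheta\,\frac{\max\{|y-x|,|y'-x|\}}{h_\ell}\Big).$$

**Lemma 10.** *Let $a,b$ be $\gamma$-Hölder and $v=a+\mathcal I_\ell b$. Let $x,x'\in\Omega$ with $|x-x'|\le Rh_\ell$, and put $H=D_{\ell-1}a(x)+D_{\ell-1}b(x)$. There is a constant $C_2$ such that*
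$$|v(x')-a(x)-\xi_\ell(x')b(x)|\le C_2\mu^\gamma H,\qquad D_\ell v(x')\le C_2\big(|b(x)|+\mu^\gamma H\big).$$

*Proof.* For $z\in X_\ell$, put $e_z(y)=e^{-2\vartheta|y-z|/h_\ell}$. Estimate (13), together with the compact support and Hölder continuity of $\Phi$, gives
$$|\chi_z^{(\ell)}(y)|\le Ce_z(y),\qquad|\chi_z^{(\ell)}(y)-\chi_z^{(\ell)}(y')|\le C\Big(\frac{|y-y'|}{h_\ell}\Big)^\gamma\big(e_z(y)+e_z(y')\big).$$
Since the nodes are separated, $\sum_ze^{\vartheta|z-x|/h_\ell}e_z(y)\le Ce^{\vartheta|y-x|/h_\ell}$. Therefore every $g$ with $|g(y)|\le e^{\vartheta|y-x|/h_\ell}$ satisfies
$$|\mathcal I_\ell g(x')|+D_\ell(\mathcal I_\ell g)(x')\le C.$$

We apply this to both terms in $\mathcal I_\ell b=b(x)\mathcal I_\ell1+\mathcal I_\ell(b-b(x))$. For the second term, note that with $r=|y-x|/h_\ell$,
$$|b(y)-b(x)|\le(\mu r)^\gamma e^{\vartheta r/2}H\le C\mu^\gamma He^{\vartheta r}.$$
Finally, $|a(x')-a(x)|+D_\ell a(x')\le C\mu^\gamma H$ follows directly from the definition. ∎

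### 5.2 A bound independent of the number of levels

**Theorem 11.** *Let Assumptions 1 and 2 hold, and let $0<t_*<t_-<t_+<1$. There is $\mu_0\in(0,1/2]$, depending only on $\Phi,c_q,\nu,\gamma,t_\pm$, with the following property. Suppose that $\mu\le\mu_0$, that $\Omega$ contains the closed ball of radius $2Rh_1$ about a point $x_0$, and that*
$$(h_1/\mu_0)^\gamma|f|_{C^\gamma}\le|f(x_0)|.\tag{15}$$
*Then, for all $m$ and $L$,*
$$E_{m,L}(f)_\infty\ge\frac{|f(x_0)|}{2}\left(\frac{\sqrt{t_+}-\sqrt{t_-}}{\sqrt{t_+}+\sqrt{t_-}}\right)^m.$$

If $[t_-,t_+]$ is the middle third of $[t_*,1]$, the ratio is at least $(1-t_*)/12$. This is at least $c\nu^{-2\tau}$, with $c$ independent of $\nu$.

*Proof.* Assumption 2 uses $\mu$ only as an upper bound, so we may take $\mu=\mu_0$. We show that every multilinear polynomial $p$ satisfies
$$\|p(\mathcal I)f\|_\infty\ge\tfrac12|f(x_0)|\,|p(t,\dots,t)|\qquad(t_-\le t\le t_+).\tag{16}$$
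For $p\in\mathcal P_{m,L}$, the polynomial $t\mapsto p(t,\dots,t)$ has degree at most $m$ and equals one at zero. Let $T_m$ be the Chebyshev polynomial. By its extremal property, the maximum of $|p(t,\dots,t)|$ on $[t_-,t_+]$ is at least $1/T_m(y)$, where $y=(t_++t_-)/(t_+-t_-)$. Since $T_m(y)\le(y+\sqrt{y^2-1})^m$, the theorem follows from (16).

Fix $p$ and $t$, and write $p_0=p(t,\dots,t)$. Changing the sign of $f$ if necessary, assume $p_0f(x_0)\ge0$. Telescoping gives
$$p(z)=p_0+\sum_{\ell=1}^L(z_\ell-t)\,p_\ell(z_1,\dots,z_{\ell-1})$$
with multilinear $p_\ell$. Consequently,
$$p(\mathcal I)f=p_0f+\sum_{\ell=1}^Lu_\ell,\qquad u_\ell=(\mathcal I_\ell-t)b_\ell,\qquad b_\ell=p_\ell(\mathcal I)f.\tag{17}$$
We construct a random point at which every $u_\ell$ has nonnegative expectation.

*Step 1: a random walk.* Put $\eta=\frac12\min\{t_--t_*,1-t_+\}$ and start at $x_0$. Given $x_{\ell-1}$, use Lemma 9 to select two points within distance $Rh_\ell$ at which $\xi_\ell$ equals $t_*$ and $1$. Choose $x_\ell$ from these two points, with probabilities such that
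$$\mathbb E[\xi_\ell(x_\ell)\mid x_{\ell-1}]=t+\eta\operatorname{sign}b_\ell(x_{\ell-1}).\tag{18}$$
All the balls involved lie in $\Omega$, because $\sum_{\ell\ge1}Rh_\ell\le2Rh_1$.

Both probabilities are at least $\eta$. Hence there is $c_0>0$, depending only on $\eta$ and $t_*$, such that
$$\mathbb E\big[|A+\xi_\ell(x_\ell)B|\mid x_{\ell-1}\big]\ge c_0(|A|+|B|)\qquad(A,B\in\mathbb R).\tag{19}$$
Moreover, $|x_L-x_\ell|\le2R\mu h_\ell$. Thus every $\gamma$-Hölder function $v$ satisfies
$$|v(x_L)-v(x_\ell)|\le C_3\mu^\gamma D_\ell v(x_\ell)\qquad(0\le\ell\le L),\tag{20}$$
with $C_3=(2R)^\gamma e^{\vartheta R}$.

*Step 2: a Bernstein inequality along the walk.* Let $Z_\ell=\operatorname{span}\{\mathcal I_Sf:S\subset\{1,\dots,\ell\}\}$ and $K_0=\max\{1,4C_2/c_0\}$. Choose $\mu$ so small that $K_0\mu^\gamma\le\min\{1,c_0/(2C_2)\}$. We claim that
$$\mathbb E\,D_\ell v(x_\ell)\le K_0\,\mathbb E|v(x_\ell)|\qquad(v\in Z_\ell).\tag{21}$$
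For $\ell=0$, this follows from (15). For the induction step, write $v=a+\mathcal I_\ell b$ with $a,b\in Z_{\ell-1}$, and put $J=\mathbb E|a(x_{\ell-1})|+\mathbb E|b(x_{\ell-1})|$. Lemma 10, (19) and the induction hypothesis give
$$\mathbb E|v(x_\ell)|\ge(c_0-C_2K_0\mu^\gamma)J\ge\tfrac12c_0J$$
and
$$\mathbb E\,D_\ell v(x_\ell)\le C_2(1+K_0\mu^\gamma)J\le2C_2J.$$
This proves (21).

*Step 3: positivity.* Put $J_\ell=\mathbb E|b_\ell(x_{\ell-1})|$. Apply Lemma 10 with $a=-tb_\ell$ and $b=b_\ell$. Since $b_\ell\in Z_{\ell-1}$, equations (18) and (21) yield
$$\mathbb E\,u_\ell(x_\ell)\ge(\eta-2C_2K_0\mu^\gamma)J_\ell,\qquad\mathbb E\,D_\ell u_\ell(x_\ell)\le3C_2J_\ell.$$
By (20),
$$\mathbb E\,u_\ell(x_L)\ge\big(\eta-2C_2K_0\mu^\gamma-3C_2C_3\mu^\gamma\big)J_\ell.$$
Choose $\mu_0$ so small that the bracket is nonnegative and $C_3\mu_0^\gamma\le1/2$. None of the conditions on $\mu_0$ depends on $p,t,f$ or $L$.

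Then (20) with $\ell=0$ gives $|f(x_L)-f(x_0)|\le|f(x_0)|/2$. Evaluating (17) at $x_L$ and taking expectations, we obtain
$$\mathbb E\big[(p(\mathcal I)f)(x_L)\big]\ge\tfrac12p_0f(x_0).$$
This proves (16). ∎

### 5.3 The optimal rate on grids

**Theorem 12.** *Let Assumptions 1 and 2 hold in case (P), with $t_*>0$. Put*
$$\rho_*=\frac{1-\sqrt{t_*}}{1+\sqrt{t_*}}.$$
*For each $0<\epsilon<\rho_*$, there are $\mu_0,n,C$, depending only on $\Phi,\nu,\gamma,\epsilon$, with the following property. If $\mu\le\mu_0$ and $(h_1/\mu_0)^\gamma|f|_{C^\gamma}\le\|f\|_\infty$, then*
$$\begin{aligned}E_{m,L}(f)_\infty&\ge\tfrac12(\rho_*-\epsilon)^m\|f\|_\infty&&\text{for all }m,L,\\E_{m,L}(f)_\infty&\le C(\rho_*+\epsilon)^m\|f\|_\infty&&\text{for }L\ge nm,\\\|f-f_L\|_\infty&\le2(1-t_*+\epsilon)^L\|f\|_\infty&&\text{for all }L.\end{aligned}$$

*Proof.* The first bound is Theorem 11, with $x_0$ a maximum point of $|f|$ and $[t_-,t_+]$ close to $[t_*,1]$. Decreasing $\mu_0$ only strengthens the hypotheses, and we may again take $\mu=\mu_0$.

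For the upper bounds, put
$$\|v\|_{(j)}=\|v\|_\infty+\mu^{\gamma/2}\sup_xD_jv(x).$$
Then $\|f\|_{(0)}\le2\|f\|_\infty$. Let $p$ be a fixed multilinear polynomial in $n\ge1$ variables, and let $P_j$ be the corresponding operator on the levels $j+1,\dots,j+n$. Induction on $n$, using Lemma 10 with $x'=x$, gives
$$\big|P_jv(x)-p(\xi_{j+1}(x),\dots,\xi_{j+n}(x))\,v(x)\big|\le C_p\mu^\gamma\big(|v(x)|+D_jv(x)\big)$$
and
$$D_{j+n}(P_jv)(x)\le C_p\big(|v(x)|+\mu^\gamma D_jv(x)\big).$$
Therefore
$$\|P_jv\|_{(j+n)}\le\Big(\max_{[t_*,1]^n}|p|+C_p'\mu^{\gamma/2}\Big)\|v\|_{(j)}.\tag{22}$$
Iterating (22) with $p(z)=1-z$ proves the third bound for small $\mu$.

For the second bound, choose $k$ with $3\rho_*^k<(\rho_*+\epsilon)^k$. Let $r(t)=\sum_{i=0}^kr_it^i$ be the Chebyshev polynomial of degree $k$ for $[t_*,1]$, normalized by $r(0)=1$. On this interval, $|r|\le2\rho_*^k$. For $n\ge k$, define
$$p(z)=\sum_{i=0}^kr_i\binom ni^{-1}\sum_{|S|=i}\prod_{\ell\in S}z_\ell\ \in\mathcal P_{k,n}.$$
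Comparing sampling of indices with and without replacement shows that, on $[0,1]^n$,
$$\Big|p(z)-r\Big(\frac1n\sum_\ell z_\ell\Big)\Big|\le\frac{k^2}{n}\sum_i|r_i|.$$
Fix $n$ so large that $|p|\le3\rho_*^k$ on $[t_*,1]^n$. For small $\mu$, the factor in (22) is then at most $(\rho_*+\epsilon)^k$.

Multiply $\lfloor m/k\rfloor$ copies of $p$ on consecutive disjoint blocks of variables. The product belongs to $\mathcal P_{m,L}$, and (22) bounds its error by $2(\rho_*+\epsilon)^{k\lfloor m/k\rfloor}\|f\|_\infty$. This proves the second bound. ∎

Since $\rho_*=(1-t_*)/(1+\sqrt{t_*})^2$, the optimal parallel rate improves on the sequential factor $1-t_*$ by less than a factor of four per round.

**Corollary 13.** *Under the hypotheses of Theorem 12 with $\epsilon=(1-t_*)/8$, let $f\ne0$. Suppose that a scheme with $m$ rounds, on any number of levels, is at least as accurate as $f_L$ in the maximum norm. Then*
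$$m\ge\left(1-\frac{\log36}{\log\big(8/(1-t_*)\big)}\right)L.$$
*The factor in parentheses is $1-O(1/\log\nu)$ as $\nu\to\infty$.*

*Proof.* Theorem 12 gives $\frac12\epsilon^m\le2(9\epsilon)^L$. Hence $\epsilon^{-(L-m)}\le4\cdot9^L\le36^L$. Take logarithms, and use Lemma 9 for the last assertion. ∎

In this regime, the $L$ rounds of the algorithm in [11] are therefore optimal up to a fraction $O(1/\log\nu)$.

**Remark 14.** The results concern linear combinations of exact level solves. They do not apply to algorithms that assemble new matrices, such as products of the blocks of $T_L'$, or that use spatially varying weights. The lower bounds for general schemes also require small $\mu$. For the parameters $\mu=1/2$ and $\nu=4$ of the experiments in [11], we have proved only Lemma 5. Whether Theorem 11 extends to mesh halving remains open.
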